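# The price of finite preview in optimal attitude planning for thrust-vectoring UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers VTOL UAVs whose control force is confined to a cone around the vertical body axis. Position tracking has priority, the attitude error is to be minimized, and the tilt rate is limited while the yaw rate is free. We study upright references, for which neither the nominal force nor the desired vertical axis points below the horizon. A planner is constructed that sees only $h$ seconds ahead and tilts at a rate of at most $\sqrt{\Omega^2+4\pi^2/h^2}$, provided that every stretch of length $h$ can be flown at rate $\Omega$. Its long-run attitude error is no larger than that of any plan of rate $\Omega$ computed from the whole future. The constant $4\pi^2$ is the best one valid for all cone angles. An increase of order $h^{-2}$ is needed by every deterministic planner, even one that is asked to follow the desired attitude only when this is feasible. If the force may point slightly below the horizon, the increase does not vanish, however long the preview. The planner is also extended to a class of torque limits and embedded in a tracking controller.

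## I. Introduction

Thrust-vectoring Unmanned Aerial Vehicles (UAVs) can deflect the control force with respect to the airframe, usually by a limited angle. A desired position and a desired attitude may therefore be in conflict. The established remedy is to give priority to position and to replace the desired attitude by a feasible one. This is done by saturating the thrust tilt in [2], by selecting the closest feasible attitude at each instant in [3], and by a projection operator in [4]. Invernizzi, Lovera and Zaccarian [1] isolated this function in a dynamic *attitude planner* and gave a sufficient trackability condition under which its output converges to the desired attitude. Reference shaping under a moving conic constraint is studied in [5].

These works leave open how well the secondary task can be performed when the airframe cannot tilt arbitrarily fast. The planner of [1] has a bounded angular velocity, but the bound is not assigned by the user, and no optimality is established. In [3], smoothness of the pointwise optimum is assumed. Under a rate limit, the problem is no longer pointwise in time. It is a nonconvex optimal control problem on a sphere, in which an attitude that is convenient now can make position tracking impossible much later. One would like to know how far ahead a planner must look to be both safe and optimal.

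We answer this question for upright references. The proposed planner solves one convex problem every $h/2$ seconds and blends the last two solutions. It is as accurate as every plan of rate $\Omega$ that knows the whole future, and its squared rate exceeds $\Omega^2$ by at most $4\pi^2/h^2$ (Theorem 1). We then prove lower bounds for planners with arbitrary memory, which need not be continuous. They show that the order $h^{-2}$ is exact and that the constant in Theorem 1 is sharp (Theorem 2). They also show that the class of references cannot be extended below the horizon (Theorem 3).

Several ingredients come from earlier work. Exact convex reformulations are known for thrust magnitude and pointing constraints [6] and for some static problems on rotation matrices [7]. Moment relaxations can certify optimal rigid body motions a posteriori [8]. Averaging staggered finite-horizon solutions is due to Lin *et al.* [9], who obtained a loss of order $1/h$ for convex problems with switching costs. Our weights are those of the localization formula for Schrödinger operators [10]. Folding onto a hemisphere was used for harmonic maps in [11]. Finally, the hemisphere carries the Bures geometry of a two-level quantum system [12], and in that language Lemmas 1 and 2 express the extended convexity of quantum Fisher information [13]. We give direct proofs of both lemmas. To our knowledge, the resulting planner guarantees and the lower bounds are new.

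The remainder is arranged as follows. Sections II and III give the model and the planning problem. Section IV presents the planner, and Section V the lower bounds. The feedback loop is closed in Section VI. The main proofs are collected in Section VII and the auxiliary ones in the Appendix.

### A. Notation

The canonical basis of $\mathbb R^3$ is $e_1,e_2,e_3$, with $e_3$ pointing upward, and $\mathbb S^2$ is the unit sphere. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The hat map satisfies $\hat\omega y=\omega\times y$, and $(\cdot)^\vee$ is its inverse. For a rotation $R$ of angle $\vartheta$, we set $\Psi^2(R):=\frac14\mathrm{tr}(I_3-R)=\frac12(1-\cos\vartheta)$. For $\|y\|\le1$, the *folding map* is

$$\Pi(y):=\Big(y_1,\;y_2,\;\sqrt{1-y_1^2-y_2^2}\Big)\in\mathbb S^2 .$$

Relations involving derivatives of Lipschitz functions hold almost everywhere. Time intervals are intersected with $\mathbb R_{\ge0}$ unless stated otherwise.

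## II. Dynamical model and actuation limits

We use the model of [1]:

$$\dot x=v,\qquad m\dot v=-mge_3+Rf_c,\qquad \dot R=R\hat\omega,\qquad J\dot\omega=-\hat\omega J\omega+\tau_c. \tag{1}$$

The control force must satisfy

$$e_3^Tf_c\ge\|f_c\|\cos\theta_M,\qquad \|f_c\|\le T_M, \tag{2}$$

where $\theta_M\in(0,\pi/2)$. The vertical body axis is $b:=Re_3$, and the *tilt rate* is $\|\dot b\|=\sqrt{\omega_1^2+\omega_2^2}$. We limit this rate and impose no limit on $\omega_3$. As in [1], the torque is unconstrained, except in Section IV-C.

## III. Planning problem: references, plans and preview

Let $x_d$ and $R_d$ be the desired position and attitude. The nominal force is $F_d:=m(\ddot x_d+ge_3)$, and we suppose that $0<\|F_d\|\le T_M$. Define

$$n:=F_d/\|F_d\|,\qquad d:=R_de_3 .$$

A *reference* is a continuous pair $(n,d):\mathbb R_{\ge0}\to\mathbb S^2\times\mathbb S^2$. It is *upright* if $e_3^Tn\ge0$ and $e_3^Td\ge0$ at all times. The first inequality follows from [1, Assumption 1] whenever the desired vertical velocity is bounded.

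Exact position tracking requires $Rf_c=F_d$. By (2), this constrains the attitude only through $b$.

**Definition 1.** A *plan of rate* $\Omega>0$ on an interval $I$ is a Lipschitz curve $b:I\to\mathbb S^2$ such that

$$n^Tb\ge\cos\theta_M,\qquad \|\dot b\|\le\Omega . \tag{3}$$

The reference is *$\Omega$-trackable on $I$* if such a plan exists. When $I$ is omitted, it is $\mathbb R_{\ge0}$.

The error of a plan is measured by

$$\ell(t,b):=\tfrac12\big(1-d(t)^Tb\big)=\min_{R:\,Re_3=b}\Psi^2\big(RR_d^T(t)\big). \tag{4}$$

The equality holds because a rotation taking $d$ to $b$ turns at least by the angle between them. For $b\ne-d$, the minimum is attained at $R=Q(d,b)R_d$, where

$$Q(d,b):=I_3+S+\frac{S^2}{1+d^Tb},\qquad S:=bd^T-db^T. \tag{5}$$

Thus $\ell$ is the full attitude error when the yaw angle is chosen optimally.

**Definition 2.** A *planner with preview $h$* maps each reference in a given class to a curve $b:\mathbb R_{\ge0}\to\mathbb S^2$, in such a way that $b$ on $[0,t]$ depends only on the reference on $[0,t+h]$.

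The least that the priority paradigm asks of a planner is the following.

**Property 1** *(Priority, with rates $\Omega\le\Omega'$).* For every $\Omega$-trackable reference in the class:

1. the output is a plan of rate $\Omega'$;
2. if $d$ is itself a plan of rate $\Omega$, then $\frac1T\int_0^T\ell(t,b(t))\,dt\to0$ as $T\to\infty$.

**Remark 1.** Pointwise minimization of the error does not give Property 1 for any finite ratio $\Omega'/\Omega$. Let $d=e_3$, and let $n$ swing in a vertical plane with inclination $A\sin\nu t$, where $\theta_M<A<\pi/2$. The closest feasible axis has peak rate $\nu\sqrt{A^2-\theta_M^2}$. However, the inclination $(A-\theta_M)\sin\nu t$ gives a plan of rate $\nu(A-\theta_M)$. The ratio of the two rates is unbounded as $A\downarrow\theta_M$.

## IV. Attitude planning with finite preview

### A. Convex description of the plans

Let $\mathcal C_\Omega$ be the set of Lipschitz curves $y:I\to\mathbb R^3$ satisfying

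$$\big\|\,[\,y\;\;\dot y/\Omega\,]\,\big\|\le1 . \tag{6}$$

This bound on a $3\times2$ matrix is a linear matrix inequality in $(y,\dot y)$, so $\mathcal C_\Omega$ is convex. It contains every curve on $\mathbb S^2$ of rate at most $\Omega$, since the two columns are then orthogonal. The next two lemmas are proved in the Appendix.

**Lemma 1** *(Folding).* If $y\in\mathcal C_\Omega$, then $b:=\Pi(y)$ is Lipschitz and $\|\dot b\|\le\Omega$. Moreover, $\xi^Tb\ge\xi^Ty$ for every $\xi$ with $e_3^T\xi\ge0$.

**Lemma 2** *(Blending).* Let $b^1,b^2:I\to\mathbb S^2$ and $\varphi_1,\varphi_2:I\to\mathbb R$ be Lipschitz, with $\varphi_1^2+\varphi_2^2=1$. If

$$\varphi_1^2\|\dot b^1\|^2+\varphi_2^2\|\dot b^2\|^2+4\big(\dot\varphi_1^2+\dot\varphi_2^2\big)\le\Omega^2, \tag{7}$$

then $\varphi_1^2b^1+\varphi_2^2b^2\in\mathcal C_\Omega$.

Inequality (7) has no term that is linear in the derivatives of the weights. This is the source of the order $h^{-2}$.

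**Proposition 1** *(Exact trackability condition).* Consider an upright reference, a compact interval $I$ and a continuous weight $w\ge0$. The reference is $\Omega$-trackable on $I$ if and only if the convex problem

$$\min_{y\in\mathcal C_\Omega}\ \int_I \frac w2\,(1-d^Ty)\,dt\qquad\text{subject to}\qquad n^Ty\ge\cos\theta_M \tag{8}$$

is feasible. In that case (8) has a solution, and for every solution $y$ the curve $\Pi(y)$ minimizes $\int_Iw\,\ell\,dt$ among all plans of rate $\Omega$.

*Proof.* Every plan is feasible for (8), with the same cost. Conversely, Lemma 1 with $\xi=n$ and $\xi=d$ shows that folding a feasible curve gives a plan of no greater cost. An optimal plan exists by the Arzelà–Ascoli theorem, and it therefore solves (8). $\square$

### B. The planner and its performance

For $j=0,1,\dots$, consider the overlapping windows and weights

$$I_j:=\Big[\tfrac{(j-1)h}2,\tfrac{(j+1)h}2\Big],\qquad \varphi_j(t):=\cos\Big(\tfrac\pi h\big(t-\tfrac{jh}2\big)\Big)\ \text{ on } I_j,$$

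with $\varphi_j=0$ elsewhere. At most two weights are nonzero at a time, and $\sum_j\varphi_j^2=1$.

When $I_j$ begins, the reference on $I_j$ is known. The planner then solves (8) on $I_j$ with $w=\varphi_j^2$, using any fixed rule to choose among solutions, and folds the result into a plan $b^j$. Both endpoints of $b^j$ are free. The output is

$$b(t):=\Pi\Big(\sum_j\varphi_j^2(t)\,b^j(t)\Big). \tag{9}$$

Our main result is stated next and proved in Section VII-A.

**Theorem 1.** Let the reference be upright and $\Omega$-trackable on every interval of length $h$. Then (9) uses preview $h$ and has the following properties.

1. The output is a plan on $\mathbb R_{\ge0}$ of rate

$$\Omega_h:=\min\Big\{\sqrt{\Omega^2+\tfrac{4\pi^2}{h^2}},\ \ \Omega+\tfrac{2\pi\sin\theta_M}{h}\Big\}. \tag{10}$$

2. For all $t_1>t_0\ge0$ and every plan $b^\star$ of rate $\Omega$ on $I:=[t_0-h,t_1+h]$,

$$\int_{t_0}^{t_1}\ell(t,b)\,dt\le\int_I\ell(t,b^\star)\,dt . \tag{11}$$

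3. If $d$ is a plan of rate $\Omega$ on $[t-h,t+h]$, then $b(t)=d(t)$.

Since $\ell\le1$, the error accumulated on $[0,T]$ exceeds that of any plan of rate $\Omega$ on $\mathbb R_{\ge0}$ by at most $h$, whatever $T$ is. The theorem needs neither a margin inside the cone nor a bound on $\dot n$. It also implies Property 1 for upright references, with $\Omega'=\Omega_h$.

If the rate cannot be increased, the price can be paid in accuracy instead.

**Corollary 1.** Let the reference be upright and $\Omega_0$-trackable, let $\Omega>\Omega_0$, and suppose that

$$\varrho:=\frac{4\pi^2}{h^2(\Omega^2-\Omega_0^2)}\le1 .$$

Run the planner with the rate $\Omega_1:=\sqrt{\Omega^2-4\pi^2/h^2}$ in (8). Then its output is a plan of rate $\Omega$, and for every plan $b^\star$ of rate $\Omega$ and every $T>0$,

$$\int_0^T\ell(t,b)\,dt\le\int_0^T\ell(t,b^\star)\,dt+\varrho T+h .$$

*Proof.* Let $b^\circ$ be a plan of rate $\Omega_0$. We have $(1-\varrho)\Omega^2+\varrho\Omega_0^2=\Omega_1^2$. By Lemmas 1 and 2, the curve $\Pi((1-\varrho)b^\star+\varrho b^\circ)$ is a plan of rate $\Omega_1$, with error at most $\ell(t,b^\star)+\varrho$. Use it as the comparison plan in Theorem 1. $\square$

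**Remark 2.** The proof of Theorem 1 is unchanged if the cone angle is a continuous function of time bounded by $\theta_M$. This covers the cylindrical force sets of [3], for which the admissible angle depends on $\|F_d(t)\|$.

### C. Limited torque

Suppose that $J=\mathrm{diag}(J_1,J_1,J_3)$ and that the vehicle flies with $\omega_3=0$. In this case $\ell$ measures the pointing error only. Equation (1) gives $\tau_c=J_1\dot\omega$ and $\ddot b=R(\dot\omega\times e_3)-\|\omega\|^2b$. For $0<k<\rho$, we consider the torque–rate envelope and inclination bound

$$\frac{\|\tau_c\|^2}{J_1^2}+\big(\|\omega\|^2+k\big)^2=\|\ddot b-kb\|^2\le\rho^2,\qquad e_3^Tb\ge\sqrt{1-k^2/\rho^2}. \tag{12}$$

**Proposition 2.** In the setting of Theorem 1, restrict the window plans and the comparison plans to those that have a Lipschitz derivative and satisfy (12). Suppose that each window admits such a plan of rate $\Omega$. Then each window problem is convex in the horizontal part of $b$, and items 1 and 2 remain valid. The output has a Lipschitz derivative and satisfies the inclination bound. For $h\ge1$ it also satisfies $\|\ddot b-kb\|\le\rho+K/h$, where $K$ depends only on $k$ and $\rho$.

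The proof is given in Appendix C.

## V. Limits of performance for arbitrary planners

The lower bounds already arise in banked turns. A *turn of inclination* $\iota\in(\theta_M,\pi/2]$ is a smooth upright reference in which $n$ keeps the angle $\iota$ from $e_3$ while rotating about it. For $\iota<\pi/2$, such a force direction corresponds to flight at constant altitude with thrust $mg/\cos\iota$. Define

$$r:=\sin(\iota-\theta_M),\qquad \kappa:=\frac{\cos\iota}{\sin\theta_M},\qquad c:=\frac{r}{\sqrt{1+r\kappa}} . \tag{13}$$

The constant $c$ is positive and continuous in $\iota$, and it equals $\cos\theta_M$ at $\iota=\pi/2$.

**Theorem 2.** Fix $\theta_M$, $\iota$ and $C>0$, and let $\Omega':=\sqrt{\Omega^2+C/h^2}$. The following statements hold whenever $\Omega h$ is sufficiently large.

1. If $C<4\pi^2c^2$, some turn of inclination $\iota$ is $\Omega$-trackable on every interval of length $h$ and is not $\Omega'$-trackable.
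2. If $C<\pi^2c^2$, no planner with preview $h$ has Property 1, with rates $\Omega$ and $\Omega'$, on the class of turns of inclination $\iota$.

Since $c$ can be arbitrarily close to one, item 1 shows that $4\pi^2$ cannot be replaced in (10) by a smaller constant independent of $\theta_M$. For the cone of $10^\circ$ used in [1], the best constant is at least $0.969\cdot4\pi^2$.

**Remark 3.** Let $h^\star$ be the infimum of the previews for which Property 1 can be obtained on upright references. Theorems 1 and 2 give, as $\Omega'\downarrow\Omega$,

$$\frac{\pi\cos\theta_M-o(1)}{\sqrt{\Omega'^2-\Omega^2}}\le h^\star\le\frac{2\pi}{\sqrt{\Omega'^2-\Omega^2}} . \tag{14}$$

The upper bound comes with the optimality property (11). For narrow cones and small rate reserves, optimality therefore costs at most about twice the preview that priority requires anyway.

The next result shows that the horizon is the exact boundary for the force direction in Theorem 1.

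**Theorem 3.** For every $\theta_M$, $\Omega>0$ and $\varepsilon>0$ there is $\Omega'>\Omega$ with the following property. Whatever the finite preview $h$, no planner returns a plan of rate $\Omega'$ for all smooth $\Omega$-trackable references with $d=e_3$ and $e_3^Tn\ge-\varepsilon$.

**Remark 4.** This persistent loss is at most a factor $1/\cos\theta_M$. For an arbitrary reference, let $y$ be the sum in (9), formed from any window plans of rate $\Omega$. Then $1\ge\|y\|\ge n^Ty\ge\cos\theta_M$, and Section VII-A gives $\|\dot y\|\le\Omega_h$. Hence $y/\|y\|$ is a plan of rate $\Omega_h/\cos\theta_M$.

## VI. Stabilization of the error dynamics

The output (9) is only Lipschitz and may lie on the boundary of the cone. We now smooth it, leave some room for feedback, and insert it in the cascade of [1].

**Assumption 1.** The force $F_d$ is Lipschitz, and $0<f_m\le\|F_d\|\le f_M<T_M$. The attitude $R_d$ is of class $C^2$, with bounded first and second derivatives.

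Let $L$ be a Lipschitz constant of $n$, and let $\tilde n$ be the unit vector along $n+\sin(\theta_M/2)e_3$. Extend $b$, $n$ and $\tilde n$ to negative times by their initial values. For $\varrho\in(0,1)$ and a smooth probability density $\chi_\sigma$ supported in $[0,\sigma]$, define

$$y_p:=\chi_\sigma*\big((1-\varrho)b+\varrho\tilde n\big),\qquad b_p:=\Pi(y_p),\qquad R_p:=Q(d,b_p)R_d, \tag{15}$$

and $\omega_p:=(R_p^T\dot R_p)^\vee$. The convolution uses only past values, so the preview is still $h$. The tracking errors are

$$e_x:=x-x_d,\quad e_v:=v-\dot x_d,\quad R_e:=RR_p^T,\quad e_\omega:=R_p(\omega-\omega_p).$$

Let $e_R:=\frac12(R_e-R_e^T)^\vee$ and $\mathrm{sat}(z):=z/\sqrt{1+\|z\|^2}$. The control law is

$$\begin{aligned}
f_c&:=R_p^Tf_d,\qquad f_d:=F_d-\lambda\,\mathrm{sat}(e_x)-\lambda\,\mathrm{sat}(e_v),\\
\tau_c&:=\hat\omega J\omega+J\big(\dot\omega_p-\hat\omega_p\omega-R_p^T(k_Re_R+k_\omega e_\omega)\big).
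\end{aligned} \tag{16}$$

The torque is the one given in [1, Remark 2].

**Theorem 4.** Let Assumption 1 and the hypotheses of Theorem 1 hold, and let $k_R,k_\omega,\varepsilon>0$. There exist $\varrho,\sigma,\lambda>0$ such that (16) satisfies (2) at all times, and every solution of (1) starting with $\frac12\|e_\omega\|^2+2k_R\Psi^2(R_e)<2k_R$ satisfies

$$(e_x,e_v)\to0,\qquad \limsup_{t\to\infty}\sqrt{\omega_1^2+\omega_2^2}\le\Omega_h+\varepsilon,$$

$$\limsup_{T\to\infty}\frac1T\int_0^T\big[\Psi^2(RR_d^T)-\Psi^2(R^\star R_d^T)\big]dt\le\varepsilon .$$

Here $R^\star$ is any attitude motion whose third axis is a plan of rate $\Omega$. The initial position and velocity are arbitrary.

The saturation level $\lambda$ obtained in the proof decreases with $\varepsilon$, because an almost optimal plan may leave little of the cone for feedback.

## VII. Proof of the main results

### A. Proof of Theorem 1

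The output on $[0,t]$ involves only windows that begin by time $t$. These end by time $t+h$, which proves the claim about preview.

*Verification of item 1.* On $[jh/2,(j+1)h/2]$, put $\phi:=\pi(t-jh/2)/h$. The sum in (9) is

$$y=\cos^2\!\phi\;b^j+\sin^2\!\phi\;b^{j+1}.$$

Lemma 2 shows that $y$ satisfies (6) with the rate $\sqrt{\Omega^2+4\pi^2/h^2}$.

For the second bound in (10), let $b^\pm:=(b^j\pm b^{j+1})/2$. These vectors are orthogonal and $\|b^+\|^2+\|b^-\|^2=1$. Both plans lie in the cone around $n$, so $\|b^-\|\le\sin\theta_M$. We have $y=b^++\cos2\phi\;b^-$ and $\dot y=z_1+z_2$, where

$$z_1:=\cos^2\!\phi\;\dot b^j+\sin^2\!\phi\;\dot b^{j+1},\qquad z_2:=-\tfrac{2\pi}h\sin2\phi\;b^- .$$

Convexity of the norm gives $\|[\,y\;\;z_1/\Omega\,]\|\le1$.

In $\mathbb R^6$, the unit vector $(y,\ \sin2\phi\,b^-)$ is orthogonal to $(z_2,\ \frac{2\pi}h\cos2\phi\,b^-)$. The latter has norm at most $\Omega_2:=2\pi\sin\theta_M/h$. Keeping the first three rows gives $\|[\,y\;\;z_2/\Omega_2\,]\|\le1$. A convex combination of the two matrices then yields (6) with the rate $\Omega+\Omega_2$.

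The curve $y$ is continuous at the times $jh/2$, so $y\in\mathcal C_{\Omega_h}$ on $\mathbb R_{\ge0}$. Lemma 1 gives $\|\dot b\|\le\Omega_h$ and $n^Tb\ge n^Ty\ge\cos\theta_M$.

*Verification of item 2.* Lemma 1 with $\xi=d$ gives $\ell(t,b)\le\sum_j\varphi_j^2\ell(t,b^j)$. Let $\mathcal J$ index the windows that meet $[t_0,t_1]$. All of them lie in $I$, so $b^\star$ is a competitor in each of their problems. By Proposition 1,

$$\int_{t_0}^{t_1}\ell(t,b)\,dt\le\sum_{j\in\mathcal J}\int_{I_j}\varphi_j^2\,\ell(t,b^j)\,dt\le\sum_{j\in\mathcal J}\int_{I_j}\varphi_j^2\,\ell(t,b^\star)\,dt\le\int_I\ell(t,b^\star)\,dt .$$

*Verification of item 3.* Each window containing $t$ has optimal cost zero, so its plan is $d$. Since the reference is upright, $\Pi(d)=d$. $\square$

### B. Proof of Theorem 2

By rescaling time we take $h=1$, so that $\Omega$ is the large parameter. A turn has the form

$$n=\sin\iota\;u+\cos\iota\;e_3,\qquad u=(\cos\psi,\sin\psi,0),\qquad\dot\psi=\nu,\qquad\psi(0)=0 .$$

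Let $u^\perp:=e_3\times u$, and write $b=p\,u+q\,u^\perp+z\,e_3$. The coordinate $q$ measures how far the body axis leads the force. In this rotating frame,

$$\dot b=(\dot p-\nu q)\,u+(\dot q+\nu p)\,u^\perp+\dot z\,e_3 . \tag{17}$$

We first derive a consequence of the cone constraint. Put $z_0:=\cos(\iota-\theta_M)>0$. The inequality $\|b-ru-z_0e_3\|^2\ge q^2$ gives $z_0z\le1-rp-q^2/2$. Insert this in $p\sin\iota+z\cos\iota\ge\cos\theta_M$, and use

$$z_0\sin\iota-r\cos\iota=\sin\theta_M,\qquad z_0\cos\theta_M-\cos\iota=r\sin\theta_M .$$

It follows that every plan satisfies

$$p\ge r+\tfrac\kappa2q^2 . \tag{18}$$

Given a smooth bounded function $a$, we consider the turn with

$$r\nu=\Omega-\frac{a}{2\Omega}. \tag{19}$$

The next lemma shows that its plans are governed by the Riccati operator $\mathcal R[Y]:=2c\dot Y+Y^2$.

**Lemma 3.** Let $\eta>0$. The following statements hold for all $\Omega$ above a threshold. The threshold depends only on $\theta_M,\iota,C,\eta$ and on bounds for $a$ and for $Y,\dot Y$ or $Z,\dot Z$.

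1. Let $Y$ be smooth and bounded, with bounded derivative, and let $\mathcal R[Y]\le a-\eta$ on an interval. Then there is a smooth plan $b^Y$ of rate $\Omega$ on that interval, with $q=cY/\Omega$, $p=r+O(\Omega^{-2})$ and $z>0$.
2. Let $Z$ be bounded and Lipschitz on $[t_0,\infty)$, eventually negative, and such that $\mathcal R[Z]\ge a+C+\eta$. Then every plan of rate $\sqrt{\Omega^2+C}$ on $[t_0,\infty)$ satisfies

$$D:=\Omega q-\tfrac cr\,Zp>0\qquad\text{for all }t\ge t_0 . \tag{20}$$

*Proof.* For item 1, set $q:=cY/\Omega$ and

$$b^Y:=\cos\theta_M\,n+q\,u^\perp+\sqrt{\sin^2\theta_M-q^2}\;(\sin\iota\;e_3-\cos\iota\;u).$$

This is a unit vector with $n^Tb^Y=\cos\theta_M$ and $z>0$. Moreover, $p=r+\frac\kappa2q^2+O(\Omega^{-4})$, and $\dot p,\dot z=O(\Omega^{-2})$. Therefore

$$\dot p-\nu q=-\frac crY+O(\Omega^{-2}),\qquad \dot q+\nu p=\Omega+\frac{2c\dot Y-a+\kappa c^2Y^2/r}{2\Omega}+O(\Omega^{-3}).$$

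Since $c^2(1+r\kappa)=r^2$, equation (17) gives

$$\|\dot b^Y\|^2=\Omega^2-a+\mathcal R[Y]+O(\Omega^{-2})\le\Omega^2 .$$

For item 2, put $\zeta:=cZ/r$, so that $D=b^T(\Omega u^\perp-\zeta u)$. Differentiating and using $\Omega q=D+\zeta p$, we get

$$\dot D+\frac\nu\Omega\zeta D=\dot b^T(\Omega u^\perp-\zeta u)-Bp,\qquad B:=\Omega\nu+\dot\zeta+\frac\nu\Omega\zeta^2 . \tag{21}$$

For large $\Omega$, both $\nu$ and $B$ are positive. Young's inequality and (19) give

$$2\dot b^T(\Omega u^\perp-\zeta u)\le2\Omega^2+C+\zeta^2,\qquad 2rB=2\Omega^2-a+2r\dot\zeta+2\zeta^2+O(\Omega^{-2}).$$

Since $p\ge r$, we also have

$$\Omega^2q^2\ge2r\zeta\,\Omega q-r^2\zeta^2\ge2r\zeta D+r^2\zeta^2 .$$

Together with (18), this yields

$$2Bp\ge2rB+\frac{2\kappa rB}{\Omega^2}\,\zeta D+r\kappa\zeta^2+O(\Omega^{-2}).$$

Note that $2r\dot\zeta+(1+r\kappa)\zeta^2=\mathcal R[Z]$. Substituting the estimates in (21), we obtain

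$$2\dot D+2\Big(\frac\nu\Omega+\frac{\kappa rB}{\Omega^2}\Big)\zeta D\le a+C-\mathcal R[Z]+O(\Omega^{-2})\le-\frac\eta2 . \tag{22}$$

Suppose that $D\le0$ at some time. An integrating factor in (22) shows that $D\le0$ from then on. Once $\zeta$ is negative we have $\zeta D\ge0$, and hence $\dot D\le-\eta/4$. This is impossible, because $D$ is bounded. $\square$

*Verification of item 1 of Theorem 2.* Choose $A\in(0,2\pi c)$ and $\eta>0$ with $A^2=C+2\eta$. Take $a:=-C-\eta$ and $d:=e_3$. The function

$$Y(t):=-A\tan\frac{A(t-\bar t)}{2c}$$

is smooth on $|t-\bar t|\le1/2$ and satisfies $\mathcal R[Y]=-A^2=a-\eta$. By Lemma 3, the turn is $\Omega$-trackable on every interval of length one.

On the other hand, (17) and (18) give $\dot q\le\|\dot b\|-r\nu$ for every plan. Since $q$ is bounded, a plan on $\mathbb R_{\ge0}$ needs a rate of at least $r\nu$. By (19), $(r\nu)^2>\Omega^2+C$.

*Verification of item 2 of Theorem 2.* We construct a turn with a leading and a lagging plan, and we let the desired axis be the lagging one. The turn can be continued in such a way that only plans near the leading one survive. Catching up will take longer than the preview.

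Choose $\gamma\in(0,\pi/2)$ and $\eta>0$ with $4c^2\gamma^2=C+2\eta$. Then choose $T\in(1,2)$ and $\phi_0>0$ such that $\phi(t):=\phi_0+\gamma t$ stays below $\pi/2$ on $[0,T]$. Let $\delta$ be a smooth, positive, $3$-periodic function on $\mathbb R$ with

$$\delta=\frac{2c\gamma}{\sin\phi\cos\phi}\qquad\text{on }[0,T].$$

The functions $Y_\pm:=-c\dot\delta/\delta\pm\delta/2$ satisfy $\mathcal R[Y_+]=\mathcal R[Y_-]$. Put $a:=\mathcal R[Y_\pm]+\eta$. The *base reference* is the corresponding turn with $d:=b^{Y_-}$. By Lemma 3 it is upright, and $d$ is a plan of rate $\Omega$.

On $[0,T]$, define $Z:=\cos^2\!\phi\;Y_-+\sin^2\!\phi\;Y_+$. A direct computation gives

$$\mathcal R[Z]-\mathcal R[Y_\pm]=4c\gamma\,\delta\sin\phi\cos\phi-(\delta\sin\phi\cos\phi)^2=C+2\eta . \tag{23}$$

We next define the alternative continuation. Let $G_0:=Y_+(T)-Z(T)>0$ and $M:=\max|Y_+|$. Choose $N\ge M$ and $s>0$ with

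$$G_0N\ge C+2\eta,\qquad cG_0/s-2G_0M\ge C+2\eta .$$

Let $\tilde Y\le M$ be a smooth function equal to $Y_+$ for $t\le T$ and to $-N$ for $t\ge T+s$. Put $\tilde a:=\mathcal R[\tilde Y]+\eta$. Let $G$ decrease linearly from $G_0$ to $G_0/2$ on $[T,T+s]$ and stay constant afterwards. Extend $Z$ by $Z:=\tilde Y-G$ for $t\ge T$. For these times,

$$\mathcal R[Z]-\mathcal R[\tilde Y]=-2c\dot G-2G\tilde Y+G^2\ge C+2\eta . \tag{24}$$

By (23) and (24), $\mathcal R[Z]\ge\tilde a+C+\eta$ on $[0,\infty)$. The function $Z$ is bounded, Lipschitz and eventually negative.

For $j=0,1,\dots$, consider the turn generated by $\tilde a(t-3j)$, with the same $d$ as the base reference. It is $\Omega$-trackable, by item 1 of Lemma 3 applied to $\tilde Y(t-3j)$. It coincides with the base reference up to time $3j+T$. The threshold on $\Omega$ does not depend on $j$.

Suppose that a planner has Property 1. Its output for the $j$-th turn satisfies (20), with $Z(t-3j)$, for all $t\ge3j$. The preview equals one, so its output $b$ for the base reference satisfies the same inequality on $[3j,\,3j+T-1]$.

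Evaluated at $d$, the linear form $D$ equals $c(Y_--Z)+O(\Omega^{-2})$. On these intervals it is negative and bounded away from zero, uniformly in $j$. Hence $\ell=\|b-d\|^2/4$ is bounded away from zero on a set of times of positive density. This contradicts item 2 of Property 1. $\square$

### C. Proof of Theorem 3

Let $\nu:=\Omega/\cos\theta_M$ be constant. We use the frame of (17) and consider references

$$n=\cos\alpha(t)\,u+\sin\alpha(t)\,e_3 . \tag{25}$$

First take $\alpha=0$ and a plan of rate $\Omega$ defined on all of $\mathbb R$. Then $p\ge\cos\theta_M$. Since $\dot b\perp b$,

$$\dot q=\dot b^Tu^\perp-\nu p\le\Omega\sqrt{1-q^2}-\Omega\le-\tfrac\Omega2q^2 .$$

A negative value of $q$ would blow up forward in time, and a positive value backward. Hence $q\equiv0$. It follows that $\nu p\le\Omega$, so $p\equiv\cos\theta_M$ and $|z|\equiv\sin\theta_M$.

We claim that there are $\varepsilon_0\in(0,\min\{\varepsilon,\theta_M\})$ and $t_0>0$ with the following property: if $|\alpha|\le\varepsilon_0$, every plan of rate $\Omega+\varepsilon_0$ has $z(t)\ne0$ for all $t\ge t_0$. Otherwise there is a sequence of counterexamples with $\varepsilon_0\to0$ and zeros at times $t_i\to\infty$. Shift $t_i$ to the origin and rotate about $e_3$ by $-\nu t_i$. The Arzelà–Ascoli theorem gives a limit plan on $\mathbb R$ for $\alpha=0$, with rate $\Omega$ and $z(0)=0$. This contradicts the previous paragraph.

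Fix $\Omega'$ with $\Omega<\Omega'<\min\{\Omega+\varepsilon_0,\ \Omega/\cos\varepsilon_0\}$. Given $h$, consider two smooth references (25). In both, $\alpha=0$ on $[0,t_0+h]$. Afterwards $\alpha$ moves monotonically to $+\varepsilon_0$ in one and to $-\varepsilon_0$ in the other, and stays there. They are $\Omega$-trackable by the plans $\cos\theta_M\,u\pm\sin\theta_M\,e_3$, respectively.

Suppose that a planner with preview $h$ returns plans of rate $\Omega'$ for both. The two outputs agree at $t_0$, and by the claim $z$ keeps its sign from then on. Choose the reference whose final $\alpha$ has the opposite sign. For large $t$, the cone constraint gives $p\cos\varepsilon_0\ge\cos\theta_M$. Therefore

$$\dot q\le\Omega'-\Omega/\cos\varepsilon_0<0,$$

which contradicts $|q|\le1$. $\square$

### D. Proof of Theorem 4

*The smoothed plan.* The curve $\tilde n$ has rate at most $L$. It satisfies $n^T\tilde n\ge\cos(\theta_M/2)$ and $e_3^T\tilde n\ge\frac12\sin(\theta_M/2)$. Hence $e_3^Ty_p$ and $e_3^Tb_p$ are bounded away from zero, and so is $1+d^Tb_p=\|d+b_p\|^2/2$. It follows that $b_p$ is smooth and $R_p$ is of class $C^2$, with $\omega_p$ and $\dot\omega_p$ bounded.

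Condition (6) is preserved by convolution. Lemmas 1 and 2 therefore give

$$\begin{aligned}
\|\dot b_p\|^2&\le\Omega_h^2+\varrho L^2,\\
\ell(t,b_p)&\le\ell(t,b)+\varrho+\Omega_h\sigma/2,\\
n^Tb_p&\ge\cos\theta_M+\varrho\big(\cos(\theta_M/2)-\cos\theta_M\big)-L\sigma .
\end{aligned}$$

Choose first $\varrho$ and then $\sigma$ small. Then $\|\dot b_p\|\le\Omega_h+\varepsilon$, the error increases by at most $\varepsilon$, and the cone constraint holds with a uniform margin. Since $\|f_d-F_d\|\le2\lambda$, the constraints (2) hold for small $\lambda$.

*Attitude error.* Substituting (16) in (1) gives

$$\dot R_e=R_e\hat e_\omega,\qquad \dot e_\omega=-k_Re_R-k_\omega e_\omega .$$

The function $V:=\frac12\|e_\omega\|^2+2k_R\Psi^2(R_e)$ satisfies $\dot V=-k_\omega\|e_\omega\|^2$. The only equilibrium with $V<2k_R$ is $(I_3,0)$, and its linearization is Hurwitz. By LaSalle's principle, each solution under consideration converges to it, and the convergence is exponential.

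*Position error.* We have

$$m\dot e_v=-\lambda\,\mathrm{sat}(e_x)-\lambda\,\mathrm{sat}(e_v)+\Delta,\qquad\Delta:=(R_e-I_3)f_d,$$

where $\Delta$ decays exponentially. The function $W:=\frac m2\|e_v\|^2+\lambda\sqrt{1+\|e_x\|^2}$ satisfies

$$\dot W=-\lambda e_v^T\mathrm{sat}(e_v)+e_v^T\Delta\le\sqrt{2W/m}\;\|\Delta\| .$$

Thus $W$ is bounded and $e_v^T\mathrm{sat}(e_v)$ is integrable. Barbalat's lemma gives $e_v\to0$. Integrating the equation for $\dot e_v$ over $[t,t+1]$ then gives $e_x\to0$.

Finally, $R-R_p\to0$ and $\omega-\omega_p\to0$. The remaining claims follow from the bounds on $b_p$, together with (4) and (11). $\square$

## VIII. Conclusions

For upright references and a limited tilt rate, a planner with preview $h$ can give priority to position and still match the attitude accuracy obtained from the whole future. The price is at most $4\pi^2/h^2$ in squared rate. This order is unavoidable, and the price no longer tends to zero if the force may point below the horizon.

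Some questions remain open. The constant is sharp under the hypotheses of Theorem 1, but we have not closed the gap in (14), where the reference is known to be trackable for all time. Limits on the yaw rate and general torque sets are also outside the present analysis.

## Appendix

### A. Proof of Lemma 1

Let $\beta:=(y_1,y_2)$. Deleting the third row in (6) does not increase the norm. Hence $I_2-[\,\beta\;\;\dot\beta/\Omega\,]^T[\,\beta\;\;\dot\beta/\Omega\,]$ is positive semidefinite. This gives $\|\beta\|\le1$, $\|\dot\beta\|\le\Omega$ and

$$(\beta^T\dot\beta)^2\le(1-\|\beta\|^2)(\Omega^2-\|\dot\beta\|^2).$$

For $\epsilon>0$, the function $z_\epsilon:=\sqrt{1-\|\beta\|^2+\epsilon}$ therefore satisfies $|\dot z_\epsilon|\le\sqrt{\Omega^2-\|\dot\beta\|^2}$. Integrate this bound over an arbitrary interval and let $\epsilon\to0$. It follows that $z:=\sqrt{1-\|\beta\|^2}$ is Lipschitz and satisfies the same bound. Thus $\|\dot b\|^2=\|\dot\beta\|^2+\dot z^2\le\Omega^2$.

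Since $\|y\|\le1$, the difference $b-y$ is a nonnegative multiple of $e_3$. This proves the last claim. $\square$

### B. Proof of Lemma 2

Define two vectors in $\mathbb R^6$ by

$$U:=(\varphi_1b^1,\ \varphi_2b^2),\qquad V:=(\varphi_1\dot b^1+2\dot\varphi_1b^1,\ \varphi_2\dot b^2+2\dot\varphi_2b^2).$$

Then $\|U\|=1$ and $U^TV=2(\varphi_1\dot\varphi_1+\varphi_2\dot\varphi_2)=0$. Moreover, $\|V\|^2$ is the left side of (7). Hence $\|[\,U\;\;V/\Omega\,]\|\le1$.

The matrix $P:=[\,\varphi_1I_3\;\;\varphi_2I_3\,]$ has norm one. The curve $y:=\varphi_1^2b^1+\varphi_2^2b^2$ satisfies $y=PU$ and $\dot y=PV$, so (6) follows. $\square$

### C. Proof of Proposition 2

Let $\beta$ be the horizontal part of $b$, and let $\mathcal Z$ be the compact set of triples $(\beta,\dot\beta,\ddot\beta)$ allowed by (12). We first show that $\mathcal Z$ is convex.

The squared rate

$$E:=\|\dot b\|^2=\dot\beta^T(I_2-\beta\beta^T)^{-1}\dot\beta=\max_{\xi\in\mathbb R^2}\big[2\xi^T\dot\beta-\|\xi\|^2+(\xi^T\beta)^2\big]$$

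is convex in $(\beta,\dot\beta)$. Put $s_1:=(E+k)/\rho$. The domain defined by $\|\beta\|\le k/\rho$ and $s_1\le1$ is then convex.

On this domain, (12) states that $\ddot b+Eb$, which is orthogonal to $b$, has norm at most $\rho\sqrt{1-s_1^2}$. Equivalently, for every unit vector $\xi\in\mathbb R^2$, with $s_2:=\xi^T\beta$,

$$\xi^T\ddot\beta\le ks_2+\rho\,H(s_1,s_2),\qquad H(s_1,s_2):=\sqrt{(1-s_1^2)(1-s_2^2)}-s_1s_2 . \tag{26}$$

The Hessian of $H$ on $(-1,1)^2$ has negative diagonal entries and determinant $(1-H^2)/((1-s_1^2)(1-s_2^2))\ge0$. Thus $H$ is concave on $[-1,1]^2$. It is also nonincreasing in $s_1$ where $s_1\ge|s_2|$, and on our domain $s_1\ge k/\rho\ge|s_2|$. The right side of (26) is therefore concave in $(\beta,\dot\beta)$, which proves that $\mathcal Z$ is convex.

For an upright reference, $n^Tb$ and $d^Tb$ are concave in $\beta$. The window problems are thus convex. They have solutions by the Arzelà–Ascoli theorem, since their constraints are preserved under $C^1$ limits. The proofs of items 1 and 2 of Theorem 1 then apply unchanged.

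The weights $\varphi_j^2$ are of class $C^1$, with first and second derivatives bounded by $\pi/h$ and $2\pi^2/h^2$. For $h\ge1$, the triple $(\beta,\dot\beta,\ddot\beta)$ of the output therefore differs by $O(1/h)$ from a convex combination of two points of $\mathcal Z$, and it has the same first component. The inclination bound follows at once. The bound on $\|\ddot b-kb\|$ follows because this quantity is a locally Lipschitz function of the triple on $\|\beta\|<1$. $\square$
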